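\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{A Short Convergence Proof and a Correction for the
Decomposition-Invariant Pairwise Frank-Wolfe Algorithm in Multiobjective
Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Tang recently stated an $\mathcal{O}(1/k)$ rate and a linear rate for a
multiobjective pairwise Frank-Wolfe algorithm on a polytope. We give a short
proof of these estimates whose geometric part is one explicit formula: cap the
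weights in a vertex decomposition of the limit point. The statement needs a
correction, because we show by example that both rates can fail when steps are
cut short by the boundary. For the unchanged algorithm we prove both rates,
counting only the uncut steps. If the cut steps are recomputed, the rates hold at
every iteration, and under strong convexity alone the iterates converge linearly
to a Pareto optimal point.
\end{abstract}

\begin{keyword}
Multiobjective optimization \sep Pairwise Frank-Wolfe method \sep
Linear convergence \sep Jamming
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Descent methods for multiobjective optimization, such as steepest descent
\cite{FS}, look for a direction that improves all objectives at once. On a
polytope the Frank-Wolfe method \cite{FW}, extended to several objectives in
\cite{AFP}, finds one by linear programming. Its rate is $\mathcal{O}(1/k)$.
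Away steps and pairwise steps give linear rates for one objective \cite{GH,LJ},
and away steps were adapted to several objectives in \cite{GGM}. These variants
store a vertex decomposition of the iterate. Garber and Meshi \cite{GM} removed
this need for pairwise steps on structured polytopes, and Bashiri and Zhang
\cite{BZ} did so for away steps on general polytopes.

Fan and Tang \cite{FT} proposed a decomposition-invariant pairwise method for
several objectives and any polytope. Their main result \cite[Theorem 4.2]{FT}
asserts an $\mathcal{O}(1/k)$ rate for convex objectives, and a contraction at
every iteration under a condition weaker than strong convexity.

The difficulty in such a result is geometric. One must write $x^*-x^k$ as
$\Delta$ times a pairwise direction, with $\Delta=\mathcal{O}(\|x^*-x^k\|)$. This
takes Lemmas 4.2--4.4 in \cite{FT}. Bounds of this kind have been obtained from
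linear programming duality \cite{BS} and from the pyramidal width or facial
distances \cite{LJ,PR,WPP}. The shortest argument we know, and the closest to
ours, is \cite[Lemma 2]{GM}, refined in \cite{BZ} and \cite[Lemma 1]{G26}. It
decomposes $x^*$ into vertices, uses the extremal argument of
\cite[Lemma 5.3]{GH} to attach a tight constraint to each vertex that loses
weight, and sums over these constraints with the Cauchy-Schwarz inequality. We
keep the idea of decomposing $x^*$, but we write down the weight that each vertex
loses: it is the minimum of its weight and a common threshold
(Lemma~\ref{lem:cap}). No auxiliary optimization problem, perturbation or choice
of constraints is needed, and one inequality remains to be checked. The other
estimates are the usual Frank-Wolfe ones \cite{J,LJ}.

We do not prove \cite[Theorem 4.2]{FT} word for word, because it is false as
printed. Its proof treats only \emph{good} steps, those not cut short by the
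boundary. For the other, \emph{bad}, steps it relies on the claim
\cite[Remark 4.1]{FT} that fewer than $n$ of them occur in a row. In fact every
step can be bad. We prove the following.
\begin{itemize}
\item For the unchanged algorithm, the $\mathcal{O}(1/k)$ bound holds with $k$
counting good steps, and the contraction holds at every good step. In the
constant, the number of inequality constraints improves to one plus the dimension
of the optimal face.
\item If bad steps are recomputed, the same proof gives both rates at every
iteration. Strong convexity then implies linear convergence of the whole sequence
to a Pareto optimal point, which is the result announced in \cite{FT}.
\item If nothing is changed, both rates can fail, and the limit need not be
optimal even for one strongly convex quadratic.
\end{itemize}

Sect.~\ref{sec:2} fixes notation and Sect.~\ref{sec:3} states the algorithms.
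Sect.~\ref{sec:4} contains the whole proof. Sect.~\ref{sec:5} gives the
counterexamples, and Sect.~\ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Norms are Euclidean and $[m]=\{1,\dots,m\}$. The problem is
\[
\min_{x\in\cP}F(x)=(f_1(x),\dots,f_m(x))^\top,\qquad
\cP=\{x\in\mathbb{R}^n: Ax\le b,\ Cx=d\},
\]
where $A$ has rows $a_1^\top,\dots,a_{m_1}^\top$ and $\cP$ has diameter
$D\in(0,\infty)$. The slack of the $i$-th inequality is $s_i(x)=b_i-a_i^\top x$.
The smallest face containing $x\in\cP$ is
\[
\cF(x)=\{v\in\cP: s_i(v)=0\text{ whenever }s_i(x)=0\}.
\]
Each $f_j$ is continuously differentiable, convex and $L$-smooth, with $L>0$:
\begin{equation}\label{eq:smooth}
0\le f_j(y)-f_j(x)-\langle\nabla f_j(x),y-x\rangle\le\frac L2\|y-x\|^2,
\qquad x,y\in\cP.
\end{equation}
We call $F$ \emph{$\mu$-strongly convex}, for $\mu>0$, if the lower bound can be
raised to $\frac\mu2\|y-x\|^2$ for every $j$. Progress is measured by
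\[
\sigma(x,z)=\min_{j\in[m]}\,[f_j(x)-f_j(z)].
\]
A point $x\in\cP$ is \emph{weak Pareto optimal} if $\sigma(x,z)\le0$ for all
$z\in\cP$. It is \emph{Pareto optimal} if no $z\in\cP$ has $F(z)\le F(x)$
componentwise and $F(z)\ne F(x)$.

Let $\cF^*$ be the smallest face containing all weak Pareto optimal points, and
put
\[
\xi^*=\min\{s_i(w): w\text{ a vertex of }\cF^*,\ s_i(w)>0\},\qquad
\phi=\max_i\|a_i\|,\qquad
\kappa=\frac{(\dim\cF^*+1)\phi}{\xi^*}.
\]
A polytope of dimension $r\ge1$ has at least $r+1$ facets. Also, given two
vertices, some inequality is tight at the first and not at the second, where its
slack is then at most $\phi D$. Hence
\begin{equation}\label{eq:const}
\kappa\le m_1\phi/\xi^*,\qquad m_1\ge2,\qquad \xi^*\le\phi D.
\end{equation}
We use Carath\'eodory's theorem: every point of an $r$-dimensional polytope is a
convex combination of at most $r+1$ of its vertices.

\begin{remark}\label{rem:const}
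The constant $\xi^*$ is that of \cite{FT}, where the contraction factor is
$1-\mu\xi^{*2}/(LD^2m_1^2\phi^{*2})$. The printed definition of $\phi^*$ cannot
be meant literally, since it uses the rows of $C$, which may be rescaled at will
or be absent. In the proof of \cite[Lemma 4.3]{FT}, $\phi^*$ serves as a bound on
the norms of the row submatrices of $A$. We read it in this way, so that
$\phi\le\phi^*$. It is then enough to obtain the factor $1-\rho_0$, where
\[
\rho_0=\frac{\mu\xi^{*2}}{LD^2m_1^2\phi^2}.
\]
\end{remark}

\section{Algorithms}\label{sec:3}

At the iterate $x^k$ let $h_k(e)=\max_{j\in[m]}\langle\nabla f_j(x^k),e\rangle$.
This function is positively homogeneous, and by convexity
\begin{equation}\label{eq:cvx}
h_k(z-x^k)\le-\sigma(x^k,z),\qquad z\in\cP.
\end{equation}
The pairwise subproblem is the linear program
\begin{equation}\label{eq:sub}
\theta_k=\min\{h_k(u-v): u\in\cP,\ v\in\cF(x^k)\}\le0.
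\end{equation}
Formula (8) of \cite{FT} prints the face condition on $u$. We put it on $v$, in
agreement with \cite[Proposition 3.1]{FT}; otherwise a run started at a vertex
could never move. We take the step size from the proof of \cite[Theorem 4.2]{FT}
and set the tolerance to zero.

\begin{algorithm}[h]
\caption{Decomposition-Invariant Pairwise Frank-Wolfe Algorithm \cite{FT}}
\label{alg:1}
\begin{algorithmic}
\State Choose $x^1\in\cP$.
\For{$k=1,2,\dots$}
\State Take a solution $(p^k,q^k)$ of \eqref{eq:sub} and put $d^k=p^k-q^k$.
\State Put $\bar\lambda_k=-\theta_k/(L\|d^k\|^2)$, or $\bar\lambda_k=0$ if
$\theta_k=0$.
\State Put $\lambda_{k,\max}=\sup\{\lambda\ge0: x^k+\lambda d^k\in\cP\}$.
\State Set $x^{k+1}=x^k+\lambda_kd^k$ with
$\lambda_k=\min\{\bar\lambda_k,\lambda_{k,\max}\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Step $k$ is \emph{good} if $\bar\lambda_k\le\lambda_{k,\max}$, and \emph{bad}
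otherwise. Bad steps arise because \eqref{eq:sub} ignores constraints that are
almost tight at $x^k$. To repair such a step we choose its direction and length
together. Call $(\lambda,u,v)\in[0,1]\times\cP\times\cF(x^k)$ \emph{admissible}
if $x^k+\lambda(u-v)\in\cP$, and let
\[
Q_k(\lambda,u,v)=\lambda h_k(u-v)+\frac{LD^2}{2}\lambda^2.
\]
The admissible triples form a nonempty compact set, so $Q_k$ attains its minimum
there.

\begin{algorithm}[h]
\caption{Algorithm~\ref{alg:1} with Repaired Steps}
\label{alg:2}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:1}, replacing each bad step by the \emph{repaired}
step $x^{k+1}=x^k+\lambda(u-v)$, where $(\lambda,u,v)$ minimizes $Q_k$ over the
admissible triples.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} still moves along pairwise directions and stores no
decomposition. Letting inactive constraints enter the subproblem is a classical
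device for feasible direction methods \cite{TV}, and the repaired step is also
close to the local linear optimization of \cite{GH}. Its cost is discussed in
Remark~\ref{rem:lp}.

\section{Convergence Analysis}\label{sec:4}

In this section $\{x^k\}$ is generated by either algorithm. We prove one descent
inequality, and obtain the two rates by inserting two triples into it.

\subsection{Asymptotic Convergence}

\begin{lemma}\label{lem:desc}
Every step satisfies
\begin{equation}\label{eq:mono}
f_j(x^{k+1})\le f_j(x^k)-\frac L2\|x^{k+1}-x^k\|^2,\qquad j\in[m].
\end{equation}
If step $k$ is good, then for all $z,u\in\cP$, $v\in\cF(x^k)$ and $\lambda\ge0$,
\begin{equation}\label{eq:desc}
\sigma(x^{k+1},z)\le\sigma(x^k,z)+Q_k(\lambda,u,v).
\end{equation}
If it is repaired, \eqref{eq:desc} holds whenever $(\lambda,u,v)$ is admissible.
\end{lemma}

\begin{proof}
Let $e=x^{k+1}-x^k$ and $E=h_k(e)+\frac L2\|e\|^2$. By \eqref{eq:smooth},
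$f_j(x^{k+1})\le f_j(x^k)+E$ for all $j$, so
$\sigma(x^{k+1},z)\le\sigma(x^k,z)+E$. For a repaired step, $E$ is at most the
minimum of $Q_k$, because pairwise directions have norm at most $D$. For a good
step, the same bound on $\|d^k\|$ gives
\[
E\le-\frac{\theta_k^2}{2LD^2}\le\lambda\theta_k+\frac{LD^2}{2}\lambda^2
\le Q_k(\lambda,u,v).
\]
For \eqref{eq:mono} we need $h_k(e)\le-L\|e\|^2$. For a good or bad step this
follows from $\lambda_k\le\bar\lambda_k$. For a repaired step, lowering $\lambda$
keeps the minimizing triple admissible, so
$0\ge\lambda\,\partial_\lambda Q_k=h_k(e)+LD^2\lambda^2\ge h_k(e)+L\|e\|^2$.
\end{proof}

Let $N_k$ be the number of good or repaired steps among the first $k-1$. For
Algorithm~\ref{alg:2}, $N_k=k-1$.

\begin{theorem}\label{thm:sub}
If $N_k\ge1$, then
\[
\sigma(x^k,z)\le\frac{2LD^2}{N_k+2}\qquad\text{for all }z\in\cP,
\]
and in particular for every limit point $z=x^*$. If $N_k\to\infty$, every limit
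point is weak Pareto optimal.
\end{theorem}

\begin{proof}
Bad steps do not increase $\sigma(\cdot,z)$. At any other step let $N=N_k$ and
insert the admissible triple $(\frac{2}{N+2},z,x^k)$ in \eqref{eq:desc}. By
\eqref{eq:cvx} and induction,
\[
\sigma(x^{k+1},z)\le\frac{N}{N+2}\,\sigma(x^k,z)+\frac{2LD^2}{(N+2)^2}
\le\frac{2LD^2(N+1)}{(N+2)^2}\le\frac{2LD^2}{N+3},
\]
where no hypothesis is needed for $N=0$. If $N_k\to\infty$, passing to a limit
point $x^*$ gives $\sigma(x^*,z)\le0$ for all $z$.
\end{proof}

\begin{corollary}\label{cor:conv}
If $F$ is strongly convex and $N_k\to\infty$, then $\{x^k\}$ converges, and its
limit is Pareto optimal.
\end{corollary}

\begin{proof}
Let $x^*$ be a limit point. No $z\in\cP\setminus\{x^*\}$ has $F(z)\le F(x^*)$,
since $(z+x^*)/2$ would be strictly better than $x^*$ in every objective. So
$x^*$ is Pareto optimal. By \eqref{eq:mono} all limit points have the same value
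of $F$, so $x^*$ is the only one.
\end{proof}

\subsection{Linear Convergence}

The hypothesis for the linear rate is that of \cite{FT}.

\begin{assumption}\label{ass}
The sequence $\{x^k\}$ has a Pareto optimal limit $x^*$, and for some $\mu>0$ and
all $j$ and $k$,
\[
\langle\nabla f_j(x^k),x^*-x^k\rangle
\le-\|x^k-x^*\|\sqrt{2\mu\,(f_j(x^k)-f_j(x^*))}.
\]
\end{assumption}

The next lemma is the whole geometric part of the proof.

\begin{lemma}\label{lem:cap}
Let $x\in\cP$ and $y\in\cF^*$ be distinct. There are $u\in\cP$, $v\in\cF(x)$ and
$\Delta\in(0,1]$ with
\[
y-x=\Delta(u-v),\qquad \Delta\le\kappa\|y-x\|.
\]
\end{lemma}

\begin{proof}
Write $y=\sum_l\alpha_lw_l$ as a convex combination of at most $\dim\cF^*+1$
vertices of $\cF^*$. Cap the weights at $\tau=\phi\|y-x\|/\xi^*$:
\[
\Delta_l=\min\{\alpha_l,\tau\},\qquad \Delta=\sum_l\Delta_l,\qquad
u=\frac1\Delta\sum_l\Delta_lw_l,\qquad v=u+\frac{x-y}{\Delta}.
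\]
Only $v\in\cF(x)$ needs checking. We have $Cv=d$ and
\[
\Delta\,s_i(v)=s_i(x)-r_i,\qquad\text{where }
r_i=\sum_l(\alpha_l-\Delta_l)s_i(w_l)\ge0.
\]
If $r_i>0$, then some $l$ has $\Delta_l=\tau$ and $s_i(w_l)\ge\xi^*$, so
\[
r_i\le s_i(y)-\tau\xi^*=s_i(y)-\phi\|y-x\|\le s_i(x).
\]
Thus $0\le\Delta\,s_i(v)\le s_i(x)$ for every $i$, which gives $v\in\cF(x)$.
\end{proof}

\begin{theorem}\label{thm:lin}
Let Assumption~\ref{ass} hold and let $0<\rho\le\mu/(LD^2\kappa^2)$; by
\eqref{eq:const}, $\rho=\rho_0$ is allowed. Then
\begin{equation}\label{eq:lin}
\sigma(x^{k+1},x^*)\le(1-\rho)\,\sigma(x^k,x^*)
\end{equation}
at every good step. If $\rho\le\frac12$, then \eqref{eq:lin} also holds at every
repaired step, and hence at every iteration of Algorithm~\ref{alg:2}.
\end{theorem}

\begin{proof}
By \eqref{eq:mono}, $\sigma_k=\sigma(x^k,x^*)$ is nonnegative and nonincreasing,
so we may assume $\sigma_k>0$. Write $x^*-x^k=\Delta(u-v)$ as in
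Lemma~\ref{lem:cap}, and let $\gamma=-h_k(x^*-x^k)$. Then $\gamma\ge\sigma_k$ by
\eqref{eq:cvx}, and Assumption~\ref{ass} gives
\[
\gamma^2\ge2\mu\sigma_k\|x^*-x^k\|^2\ge2\rho\sigma_kLD^2\Delta^2.
\]
With $t=2\rho\sigma_k/\gamma$ it follows that
\[
Q_k(t\Delta,u,v)=-t\gamma+\frac{t^2}{2}LD^2\Delta^2
\le-2\rho\sigma_k+\rho\sigma_k=-\rho\sigma_k.
\]
If $\rho\le\frac12$, then $t\le1$, and this triple is admissible because it leads
to the point $x^k+t(x^*-x^k)$. Now apply \eqref{eq:desc} with $z=x^*$.
\end{proof}

\begin{corollary}\label{cor:lin}
If $F$ is $\mu$-strongly convex, the iterates of Algorithm~\ref{alg:2} converge
to a Pareto optimal point $x^*$, and for all $k\ge1$,
\[
\sigma(x^{k+1},x^*)\le(1-\rho_0)\,\sigma(x^k,x^*),\qquad
\|x^k-x^*\|=\mathcal{O}\big((1-\rho_0)^{k/2}\big).
\]
\end{corollary}

\begin{proof}
Corollary~\ref{cor:conv} gives $x^*$. Assumption~\ref{ass} follows from
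\[
\langle\nabla f_j(x^k),x^k-x^*\rangle
\ge\big(f_j(x^k)-f_j(x^*)\big)+\frac\mu2\|x^k-x^*\|^2
\]
and the inequality of arithmetic and geometric means. Since $\mu\le L$,
\eqref{eq:const} gives $\rho_0\le\frac14$, so Theorem~\ref{thm:lin} applies.
Finally $\frac L2\|x^{k+1}-x^k\|^2\le\sigma(x^k,x^*)$ by \eqref{eq:mono}, and we
sum a geometric series.
\end{proof}

\begin{remark}
The restriction $\rho\le\frac12$ excludes $\rho_0$ only when $\mu>2L$. Some
restriction is necessary: for $f(x)=Mx$ on $[0,1]$ one may take $L=1$ and
$\mu=M/2$, and $1-\rho_0$ is negative for large $M$.
\end{remark}

\begin{remark}
The two theorems use only \eqref{eq:desc} and the monotonicity of each
$f_j(x^k)$. They therefore cover exact line search on
$\max_j[f_j(x^k+\lambda d^k)-f_j(x^k)]$. They also cover the backtracking rule of
\cite{FT}, if $L$ is enlarged to bound the accepted smoothness estimates and the
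untruncated steps are called good.
\end{remark}

\begin{remark}\label{rem:lp}
A repaired step costs more than a good one, but linear programs suffice for it.
For fixed $\lambda$, minimizing $Q_k$ is \eqref{eq:sub} with $m_1$ more
inequalities. Solve this for $\lambda=1,\frac12,\frac14,\dots$ and keep the best
triple. Its value eventually becomes negative, and $Q_k\ge\lambda\theta_k$, so
the search can stop once $\lambda\theta_k$ exceeds that value. Any admissible
$(\lambda,u,v)$ with $\lambda>0$ leads to the same point as
$(\lambda',v+\frac{\lambda}{\lambda'}(u-v),v)$, where
$\lambda'\in[\lambda,2\lambda)$ is a power of $\frac12$. Hence \eqref{eq:desc}
and both theorems hold for this variant with $4L$ in place of $L$.
\end{remark}

\section{Counterexamples}\label{sec:5}

We now show that the correction is needed. Algorithm~\ref{alg:1} can zigzag
between two facets forever, a form of the jamming known for other feasible
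direction methods \cite{W}. Let
\[
\cP=\{x\in[0,3]^3: x_1+x_3\ge1,\ x_2+x_3\ge1\}.
\]
Take $1>\eta_1>\eta_2>\cdots\to0$ such that $t_k=\eta_k-\eta_{k+1}$ satisfies
$\frac12\le t_{k+1}/t_k\le1$. Put $z_k=1+\eta_k+\eta_{k+1}$ and
\[
x^k=(0,t_k,z_k)\quad(k\text{ odd}),\qquad x^k=(t_k,0,z_k)\quad(k\text{ even}).
\]
Then $x^k\to x^*=(0,0,1)$. The polytope and the objectives below are symmetric in
$x_1,x_2$, so we consider odd $k$ only. In that case
$\cF(x^k)=\{v\in\cP:v_1=0\}$. Let
\[
c_k=\frac{3t_{k+1}}{t_k+t_{k+1}}\in\Big[1,\frac32\Big],\qquad
p^k=(c_k,c_k,0)\in\cP,\qquad q^k=(0,3,3)\in\cF(x^k).
\]
The direction $d^k=(c_k,c_k-3,-3)$ satisfies
\[
\|d^k\|^2\le14,\qquad \lambda_{k,\max}=\frac{t_k+t_{k+1}}{3},\qquad
x^k+\lambda_{k,\max}d^k=x^{k+1}.
\]
So $\{x^k\}$ is a run of Algorithm~\ref{alg:1} made entirely of bad steps,
provided that $(p^k,q^k)$ solves \eqref{eq:sub} and
$\bar\lambda_k>\lambda_{k,\max}$.

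\begin{example}[The limit need not be optimal]
Let $\eta_k=2^{-k}$, so that $c_k=1$. Let $m=1$ and
$f(x)=\frac12\|x\|^2+x_1+x_2+4x_3$, with $L=\mu=1$. The gradient at $x^k$ is
$g=(1,1+t_k,4+z_k)$. Its entries are positive, so $q^k$ is the only maximizer of
$\langle g,\cdot\rangle$ on $\cF(x^k)$. Since $g_3>g_1+g_2$ and
\[
\langle g,u\rangle=g_1(u_1+u_3)+g_2(u_2+u_3)+(g_3-g_1-g_2)u_3,
\]
$p^k$ is the only minimizer on $\cP$. Also
$\bar\lambda_k=(13+2t_k+3z_k)/14>1>\lambda_{k,\max}$. The algorithm therefore
converges to $x^*$, although $f(x^*)=\frac92>3=f(1,1,0)$. This contradicts
Remark 4.1, Theorem 4.1 and Corollary 4.1 of \cite{FT}.
\end{example}

\begin{example}[Both rates can fail under Assumption~\ref{ass}]\label{ex:slow}
Let $\eta_k=(k+1)^{-1/2}$. From $t_k=\frac12\int_{k+1}^{k+2}s^{-3/2}\,ds$ we get
$1\ge t_{k+1}/t_k\ge(2/3)^{3/2}>\frac12$. Let $F(x)=(x_3,\ x_1+x_2+x_3)^\top$ and
$L=1$. For all $u,v\in\cP$,
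\[
h_k(u-v)\ge u_3-v_3\ge-3=\max\{-3,\,2c_k-6\}=h_k(d^k),
\]
so $(p^k,q^k)$ solves \eqref{eq:sub}. Moreover
$\bar\lambda_k\ge\frac3{14}>\frac13(\eta_1-\eta_3)\ge\lambda_{k,\max}$.

The limit $x^*$ is the only minimizer of $f_2$ on $\cP$, so it is Pareto optimal.
We have $\sigma_k=\sigma(x^k,x^*)=\eta_k+\eta_{k+1}<2$ and
\[
\|x^k-x^*\|^2=t_k^2+\sigma_k^2\le4\sigma_k\le4\,(f_j(x^k)-f_j(x^*)),
\qquad j=1,2.
\]
As $F$ is linear, this is Assumption~\ref{ass} with $\mu=\frac18$. But
$\sigma_k\sim2/\sqrt k$. Both conclusions of \cite[Theorem 4.2]{FT} thus fail,
whatever the constants.
\end{example}

Example~\ref{ex:slow} uses the freedom to choose among the solutions of
\eqref{eq:sub}. The contraction at bad steps fails without this freedom too.

\begin{example}[A bad step can gain almost nothing]
On the unit simplex in $\mathbb{R}^3$ let $f(x)=\frac12\|x\|^2+2x_1-2x_3$, with
$L=\mu=1$, and let $0<\epsilon<1$. From $x^1=(\epsilon,1-\epsilon,0)$,
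Algorithm~\ref{alg:1} must move to $x^2=(0,1-\epsilon,\epsilon)$ and then to the
minimizer $x^*=(0,0,1)$. Assumption~\ref{ass} holds, and
$\sigma(x^2,x^*)/\sigma(x^1,x^*)\to1$ as $\epsilon\to0$.
\end{example}

\section{Conclusion}\label{sec:6}

Both rates of the decomposition-invariant pairwise method follow from one descent
inequality and one explicit decomposition, obtained by capping weights. They hold
along the good steps of the algorithm of \cite{FT}, cannot be extended to its bad
steps, and hold at every iteration once those steps are repaired.

For polytopes in standard form, the extremal argument of \cite{GM,G26} gives
$\sqrt{\dim\cF^*+1}$ where Lemma~\ref{lem:cap} has $\dim\cF^*+1$. This gain is
not needed for the constant of \cite{FT}, which has $m_1$ in that place. We do
not know whether an equally explicit formula achieves it.

\end{document}
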